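# The number of inputs required for funnel control of non-square differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Lê and Reis defined the truncated vector relative degree for differential-algebraic systems with $m$ inputs and $p$ outputs, and proved feasibility of funnel control for $m=p$. We determine how far this restriction can be relaxed. We keep their structural assumptions and their gain condition, and admit bounded, locally Lipschitz disturbances in the algebraic equation. Let $q$ outputs have positive truncated relative degree. We consider locally Lipschitz, finite-dimensional feedback laws which are defined on the entire funnel of the other $p-q$ outputs and do not differentiate them. Such a law can achieve funnel control for the whole system class if, and only if,
$$\min\{p,q+2\}\le m\le p .$$
For $m<p$ the systems are underdetermined, and the funnel is respected by every closed-loop solution. If the inputs assigned to the algebraic equation must tend to infinity at the funnel boundary, then $q+2$ is replaced by $q+3$. If they must also be continuously differentiable in the error, then only $m=p$ remains.

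**Keywords** funnel control · differential-algebraic equations · non-square systems · relative degree · Lipschitz quotient maps

## 1 Introduction

Funnel control goes back to [11]; see [4] for a survey. For differential-algebraic equations (DAEs), Berger, Lê and Reis [6] unified several earlier results, among them [2, 5], by means of the *truncated vector relative degree*. They define this notion, and derive a normal form, for linear systems with arbitrary numbers $m$ of inputs and $p$ of outputs. Their controller, however, requires $m=p$. To our knowledge, so do the other funnel control results for DAEs.

The restriction seems unavoidable at first sight. For $m<p$ the normal form has fewer equations than unknowns, and it remains underdetermined under any feedback. Such systems are a known obstacle to stabilization by linear feedback, because the free variables produce unbounded solutions [12, Sec. 2.1].

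We show that a nonlinear feedback can nevertheless keep all solutions in the funnel, and we find the exact number of inputs that it needs. The feedback laws under consideration are specified in Definition 3.1. If $q$ outputs have positive truncated relative degree, then Theorem 3.2 gives the following classification.

| Feedback law | Funnel control is possible if, and only if, |
|---|---|
| locally Lipschitz | $\min\{p,q+2\}\le m\le p$ |
| also coercive at the funnel boundary | $\min\{p,q+3\}\le m\le p$ |
| also continuously differentiable | $m=p$ |

Thus two inputs suffice for any number $p-q\ge2$ of outputs of relative degree zero, while one input does not. The positive results use the static controller of [6], with the same gain condition, followed by one explicit map. The negative results cover time-varying and dynamic feedback. The first of them holds for each individual linear system with an input disturbance, even if the system matrices are known. ODE systems with redundant inputs, as in [3], are a different matter: they have no truncated vector relative degree [6, Rem. 2.11].

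The maps that we need are Lipschitz quotient maps in the sense of [1]. For three inputs we use the cone over the Hopf fibration [10]. The construction for two inputs was suggested by the theory of maps with only indefinite folds [8], although no result of that theory is used. The obstruction for one input is related to the unboundedness of the level set components of real-valued Lipschitz quotient maps [13, 14].

### 1.1 Nomenclature

Vector norms are Euclidean, and $\mathbb R^0=\{0\}$. We write $V\Subset B$ if $V$ is open and nonempty and $\overline V$ is a compact subset of $B$. The bounded, locally Lipschitz functions on $\mathbb R_{\ge0}$ form the class $\mathcal W\supset W^{1,\infty}$. As in [6], $\Phi_k$ is the set of all $\varphi\in C^k(\mathbb R_{\ge0}\to\mathbb R)$ such that $\varphi,\dots,\varphi^{(k)}$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$.

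## 2 Non-square systems with truncated vector relative degree

Fix $0\le q\le\min\{m,p\}$ and $r_1,\dots,r_q\ge1$, and set
$$\mu=m-q,\qquad \nu=p-q,\qquad \bar r=r_1+\dots+r_q .$$
We split $u=(u_I,u_{II})\in\mathbb R^q\times\mathbb R^\mu$ and write
$$X_I=\big(y_1,\dots,y_1^{(r_1-1)},\dots,y_q^{(r_q-1)}\big),\qquad y_{II}=(y_{q+1},\dots,y_p),\qquad X=(X_I,y_{II}).$$

### 2.1 Linear systems

Consider a right-invertible system $\frac{d}{dt}Ex=Ax+Bu$, $y=Cx$ with autonomous zero dynamics and truncated vector relative degree $(r_1,\dots,r_q,0,\dots,0)$. By [6, Thm. 2.14], a change of coordinates and a reordering of the inputs bring it into the form
$$
\begin{aligned}
\dot\eta&=Q\eta+A_{12}y,\\
\big(y_i^{(r_i)}\big)_{i=1}^q&=R_1X_I+S_1y_{II}+P_1\eta+\Gamma_{11}u_I,\\
0&=R_2X_I+S_2y_{II}+P_2\eta+\Gamma_{21}u_I+u_{II}+d
\end{aligned}\tag{1}
$$
with $S_2\in\mathbb R^{\mu\times\nu}$ and $d=0$. We allow an input disturbance $d\in\mathcal W$. A further equation expresses the remaining states by derivatives of $y$. As in [6, Sec. 3] it is omitted, and we make no claim about those states.

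### 2.2 Nonlinear systems

We recall the operator classes of [6, Def. 3.1].

**Definition 2.1.** Let $h\ge0$. The class $\mathbb T$ consists of the causal operators $T$ from continuous functions on $[-h,\infty)$ to $L^\infty_{\rm loc}$-functions on $\mathbb R_{\ge0}$ with the following properties.

1. $T$ maps sets which are bounded in the supremum norm to such sets.
2. For each $t\ge0$ and each continuous $\zeta$ on $[-h,t]$ there are $\tau,\delta,c>0$ such that
$$\|T\zeta_1-T\zeta_2\|_{L^\infty[t,t+\tau]}\le c\|\zeta_1-\zeta_2\|_{L^\infty[t,t+\tau]}$$
for all continuous extensions $\zeta_1,\zeta_2$ of $\zeta$ with $\|\zeta_i-\zeta(t)\|<\delta$ on $[t,t+\tau]$.

The subclass $\mathbb T^{\rm DAE}$ consists of those $T$ with $C^1$ values for which $\frac{d}{dt}T\zeta=b(\zeta,\tilde T\zeta)$ with a continuous function $b$ and some $\tilde T\in\mathbb T$.

By causality, these operators also act on functions given on bounded intervals, cf. [6, Rem. 4.2]. We consider the systems
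$$
\begin{aligned}
\big(y_i^{(r_i)}\big)_{i=1}^q&=f_1(d_1,T_1X)+\Gamma_I(d_1,T_1X)\,u_I,\\
0&=f_2(X)+f_3(d_2,T_2y)+\Gamma_{II}(d_2,T_2y)\,u_I+f_4(d_2,T_2y)\,u_{II}
\end{aligned}\tag{2}
$$
with continuous initial data $X|_{[-h,0]}=X^0$. The second equation has $\mu$ rows.

**Definition 2.2.** Fix $L,\alpha>0$. System (2) belongs to the class $\mathcal N$ if

1. $f_1$ and $\Gamma_I$ are continuous, and $\Gamma_I+\Gamma_I^\top$ is pointwise positive definite;
2. $f_2,f_3,\Gamma_{II}$ and the scalar function $f_4$ are $C^1$, with $f_4\ge\alpha$ and $\|\partial f_2/\partial y_{II}\|\le L$;
3. $T_1\in\mathbb T$, $T_2\in\mathbb T^{\rm DAE}$, $d_1\in L^\infty$ and $d_2\in\mathcal W$.

For $m=p$ and $d_2\in W^{1,\infty}$ this is [6, Assumption 3.2], with the disturbances collected in two vectors. Up to scaling its last equation by $\alpha$, system (1) belongs to $\mathcal N$ if $Q$ is Hurwitz, $\Gamma_{11}+\Gamma_{11}^\top>0$ and $\alpha\|S_2\|\le L$. Here $T_2y=\eta$, as in [6, Sec. 3].

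## 3 Funnel control

### 3.1 Control objective

Fix a reference signal with $y_{{\rm ref},i}\in W^{r_i,\infty}$ for $i\le q$ and $y_{{\rm ref},II}\in W^{1,\infty}$. Let $e_i=y_i-y_{{\rm ref},i}$ and $e_{II}=y_{II}-y_{{\rm ref},II}$. Fix funnel functions
$$\varphi_I,\varphi_{II}\in\Phi_1,\qquad \varphi_{ij}\in\Phi_{r_i-j}\quad(i\le q,\ 0\le j\le r_i-2),$$
and put $\varphi_{i0}=\varphi_I$ if $r_i=1$. The cross sections of the funnel for $e_{II}$ are
$$B_t=\{z\in\mathbb R^\nu:\ \varphi_{II}(t)\|z\|<1\}.$$

**Definition 3.1.** An *admissible feedback* has the form
$$\dot\xi=F_0(t,X_I,\xi,e_{II}),\quad \xi(0)=\xi^0\in\mathbb R^\ell,\qquad (u_I,u_{II})=(F_I,F_{II})(t,X_I,\xi,e_{II}),$$
where $\ell\ge0$ and $F_0,F_I,F_{II}$ are locally Lipschitz on the set given by $(t,X_I,\xi)\in\mathcal O$ and $e_{II}\in B_t$. Here $\mathcal O\subseteq\mathbb R_{\ge0}\times\mathbb R^{\bar r}\times\mathbb R^\ell$ is relatively open and contains some point $(0,X_I,\xi^0)$.

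The feedback is *coercive* if $\|F_{II}(t,X_I,\xi,z)\|\to\infty$ as $\varphi_{II}(t)\|z\|\to1$, for each fixed $(t,X_I,\xi)\in\mathcal O$ with $t>0$.

For a *solution* of the closed loop we require that $X$ is continuous and that $X_I,\xi$ are locally absolutely continuous for $t\ge0$. The arguments of the feedback must stay in its domain. The differential equations must hold almost everywhere, and the algebraic equation everywhere, for $t\ge0$. A solution on $[-h,0]$ is thus a consistent initial value. A solution on $[-h,\infty)$ is *global*. The control objective is as follows.

- **(O1)** Every solution on an interval $[-h,t_0]$, $t_0\ge0$, has a global extension.
- **(O2)** Along every global solution, $X$ and $u$ are bounded, $\sup_t\varphi_{II}\|e_{II}\|<1$, and $\sup_t\varphi_{i0}|e_i|<1$ for $i\le q$.

**Theorem 3.2.** *Let $\mathcal N$, the reference signal and the funnel functions be as above. Call an admissible feedback successful if it achieves (O1) and (O2) for all systems in $\mathcal N$.*

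a) *A successful feedback exists if, and only if, $\min\{p,q+2\}\le m\le p$.*

b) *A successful coercive feedback exists if, and only if, $\min\{p,q+3\}\le m\le p$.*

c) *A successful coercive feedback for which $F_{II}$ is continuously differentiable in $e_{II}$ exists if, and only if, $m=p$.*

*If the condition in a) is violated, then for every linear system (1) and every admissible feedback, (O1) or (O2) fails for some $d\in\mathcal W$.*

Sufficiency follows from Proposition 3.4 and Theorem 3.5. Necessity is proved in Section 4.

### 3.2 Controller design

**Definition 3.3.** A Lipschitz map $\Theta:\mathbb R^\nu\to\mathbb R^\mu$ is a *compression* if it has the following properties.

- **(C1)** For all $v\in\mathbb R^\nu$ and $w\in\mathbb R^\mu$ there is $v'$ with $\Theta(v')=w$ and $\|v'-v\|\le\|w-\Theta(v)\|$.
- **(C2)** For every $R>0$ there is a bounded open set $U\supseteq\{\|v\|\le R\}$ with $\|\Theta\|>R$ on $\partial U$.

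Property (C1) will give (O1), and (C2) will give (O2). For a compression $\Theta$ and $\hat k>L/\alpha$, the controller is
$$
\boxed{
\begin{aligned}
e_{i0}&=e_i,\qquad e_{i,j+1}=\dot e_{ij}+k_{ij}e_{ij},\qquad k_{ij}=\frac1{1-\varphi_{ij}^2e_{ij}^2}\quad(i\le q,\ j\le r_i-2),\\
e_I&=(e_{i,r_i-1})_{i=1}^q,\qquad k_I=\frac1{1-\varphi_I^2\|e_I\|^2},\qquad k_{II}=\frac{\hat k}{1-\varphi_{II}^2\|e_{II}\|^2},\\
u_I&=-k_Ie_I,\qquad u_{II}=-\Theta(k_{II}e_{II}).
\end{aligned}}\tag{3}
$$
For $\Theta=\mathrm{id}$ this is the controller of [6]. It is coercive whenever $\Theta$ preserves norms.

**Proposition 3.4.** *A compression exists if $\mu=\nu$ or $2\le\mu<\nu$. If $\mu=\nu$ or $3\le\mu<\nu$, it can be chosen with $\|\Theta(v)\|=\|v\|$ for all $v$.*

*Proof.* For $\mu=\nu$ take the identity. The other cases are treated in four steps.

*Step 1: The case $\mu\ge3$.* Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary quaternions. Set
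$$H(v)=\frac{v\,\mathbf i\,\bar v}{\|v\|},\qquad H(0)=0 .$$
This map preserves norms. It is Lipschitz, since it is positively homogeneous of degree one and smooth away from $0$.

Property (C1) is clear if $v=0$ or $w=0$. Otherwise let $\theta\in[0,\pi]$ be the angle between $H(v)$ and $w$. A rotation by $\theta$ which takes the direction of $H(v)$ to that of $w$ is the conjugation by a unit quaternion $c$ with real part $\cos(\theta/2)$. Then $v'=\frac{\|w\|}{\|v\|}cv$ satisfies $H(v')=w$ and
$$\|v'-v\|^2=\|v\|^2+\|w\|^2-2\|v\|\|w\|\cos\tfrac\theta2\le\|w-H(v)\|^2 .$$

For $n\ge3$, the map $H\times\mathrm{id}:\mathbb R^{n+1}\to\mathbb R^n$ is therefore Lipschitz, preserves norms and satisfies (C1). These properties pass to compositions, and preservation of norms implies (C2).

For $\mu=2$ it now suffices to treat $\nu=3$. For larger $\nu$ we precompose with the map $\mathbb R^\nu\to\mathbb R^3$ just constructed and take preimages of the sets $U$ in (C2).

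*Step 2: A local criterion.* Call a map $g$ *$c$-open at $x$* if every $w$ sufficiently close to $g(x)$ has a preimage $x'$ with $\|x'-x\|\le c\|w-g(x)\|$. Call $g$ a *local quotient at $x$* if, on some neighborhood of $x$, it is Lipschitz and $c$-open at every point with a common $c$. Smooth submersions are local quotients. The property is preserved by locally bi-Lipschitz changes of coordinates and by products with an identity map.

If a continuous map $g:\mathbb R^3\to\mathbb R^2$ is $c$-open at every point, then $cg$ satisfies (C1). To see this, fix $x$ and $w$. Consider the set of $\tau\in[0,1]$ for which $g(x)+\tau(w-g(x))$ has a preimage within distance $c\tau\|w-g(x)\|$ of $x$. This set is closed and contains $0$. By $c$-openness its maximum is $1$.

*Step 3: A local quotient with a closed level curve.* Identify $\mathbb R^2$ with $\mathbb C$. For $x\in\mathbb R^3$ put
$$\Pi x=x_1+ix_2,\qquad r=|\Pi x|,\qquad \zeta=r+ix_3,\qquad \delta=|\zeta-1|.$$
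Thus $r$ is the distance to the $x_3$-axis, and $\delta$ is the distance to the horizontal unit circle. Choose a smooth function $\psi$ with $\psi=1$ on $[0,2]$ and $\psi=0$ on $[3,\infty)$. Define
$$N(\zeta)=2\delta+\max\{\delta-\tfrac14,0\}\,|x_3|,\qquad \rho(\zeta)=\min\{r,N(\zeta)\},$$
$$\Omega(\zeta)=\exp\Big(i\,\psi(|\zeta|)\operatorname{Arg}\frac{\zeta-1}{\zeta+1}\Big).$$
In the half-plane $r\ge0$, the principal argument jumps only across $[0,1)$. The jump is $2\pi$, and $\psi=1$ there. Hence $\Omega$ is smooth for $r\ge0$, $\zeta\ne1$. Set
$$\Psi(x)=\rho(\zeta)\,\Omega(\zeta)\,\frac{\Pi x}{r},$$
with $\Psi=0$ on the axis. For $\|x\|\ge3$ we have $N>r$ and $\Omega=1$, so $\Psi=\Pi$. We show that $\Psi$ is a local quotient at every point.

*Step 3a: The axis.* For $r<\frac12$ we have $N>1>r$, so $\Psi(x)=\Omega(\zeta)\Pi x$. The map $x\mapsto(\Omega(\zeta)\Pi x,x_3)$ of this cylinder is locally bi-Lipschitz, because its inverse is obtained by replacing $\Omega$ with $\overline\Omega$. In these coordinates $\Psi$ is a linear projection.

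*Step 3b: The circle.* For $\delta\le\frac14$ we have $N=2\delta<r$, so
$$\Psi(x)=2(\zeta-1)\,\frac{|\zeta+1|}{\zeta+1}\,\frac{\Pi x}{r}.$$
This is a smooth submersion near the circle $\zeta=1$. Its derivative at $x_*=(1,0,0)$ is $\Lambda x=2(x_1+ix_3)$.

*Step 3c: The remaining points.* Let $r>0$ and $\zeta\ne1$. Use the local coordinates $\zeta$ and $\vartheta=\arg(\Omega(\zeta)\Pi x)$ in the domain, and polar coordinates in the target. Then $\Psi$ becomes $(\zeta,\vartheta)\mapsto(\rho(\zeta),\vartheta)$. By the intermediate value theorem, it suffices to find directions in which $\rho$ decreases and increases at locally uniform positive rates.

If $\rho=r$, we decrease $\rho$ by decreasing $r$. If $\rho=N$, we move $\zeta$ towards $1$, which decreases $N$ at rate at least $2$. Near a point with $r\ne N$, the opposite motions increase $\rho$.

At a point with $r=N$ we have $\delta>\frac14$ by Step 3b. On some neighborhood, $\delta-\frac14\ge2\beta>0$ and $N$ has a Lipschitz constant $c_N$. Increasing $|x_3|$ by a small $\tau$, in either direction if $x_3=0$, raises $N$ by at least $2\beta\tau$. If we also increase $r$ by $\beta\tau/c_N$, then $N$ still rises by at least $\beta\tau$. So $r$ and $N$, and hence $\rho$, increase at a uniform rate.

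*Step 4: Repetition on all scales.* Let $\Psi_1(x)=\Psi(x+x_*)$ and $U_0=\{\delta<\frac14\}-x_*$. The solid torus $U_0$ is a neighborhood of $0$, and $|\Psi_1|=\frac12$ on $\partial U_0\subset\{\frac14\le\|x\|\le3\}$.

For small $\varepsilon>0$ choose a smooth function $\chi:\mathbb R^3\to[0,1]$ with compact support in $\mathbb R^3\setminus\{0\}$ such that
$$\chi=1\ \text{ near }\{\varepsilon\le\|x\|\le1/\varepsilon\},\qquad \|x\|\,\|\nabla\chi(x)\|\le\varepsilon .$$
A slowly varying function of $\log\|x\|$ will do. Put $D=\chi\cdot(\Psi_1-\Pi)$. Since $\Psi_1(0)=0$, and $\Psi_1-\Pi=1$ for $\|x\|\ge4$, we have
$$(\Pi+D)'=\begin{cases}(1-\chi)\Pi+\chi\Lambda+O(\varepsilon),&\|x\|<\varepsilon,\\ \Pi+O(\varepsilon^2),&\|x\|>1/\varepsilon.\end{cases}$$
The linear maps $(1-\chi)\Pi+\chi\Lambda$ send $x$ to $(1+\chi)x_1+i((1-\chi)x_2+2\chi x_3)$, so they are onto for all $\chi\in[0,1]$. For small $\varepsilon$, the map $\Pi+D$ is therefore a local quotient everywhere. It equals $\Pi$ outside a compact set. Hence it is Lipschitz, and $c$-open at every point with a single constant $c$.

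Choose $b>0$ and $\lambda>1$ with $\operatorname{supp}\chi\subset\{b<\|x\|<\lambda b\}$, and define
$$\Theta(x)=c\Big(\Pi x+\sum_{n=0}^\infty\lambda^nD(\lambda^{-n}x)\Big).$$
The supports of the summands form a locally finite family of disjoint compact sets. Near any point, $\Theta/c$ thus coincides with $\lambda^n(\Pi+D)(\lambda^{-n}\,\cdot)$ for some $n$. This rescaling preserves Lipschitz constants and $c$-openness. So $\Theta$ is Lipschitz, and it satisfies (C1) by Step 2. Finally, $\|\Theta\|=c\lambda^n/2$ on $\partial(\lambda^nU_0)$, which gives (C2). ∎

The map of Step 4 has zeros arbitrarily far from the origin. For two inputs, $u_{II}$ therefore vanishes at points arbitrarily close to the funnel boundary, much as with a Nussbaum gain. The error is held back by a sequence of tori on which the input is large.

### 3.3 Feasibility of funnel control

**Theorem 3.5.** *Apply the controller (3), with a compression $\Theta$ and $\hat k>L/\alpha$, to a system in $\mathcal N$.*

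1. *Every solution on $[-h,t_0]$, $t_0\ge0$, has a global extension for which $X$ is locally Lipschitz on $[t_0,\infty)$.*
2. *Along every solution on $[-h,\omega)$, $0<\omega\le\infty$, the functions $X,u,k_{ij},k_I,k_{II}$ are bounded.*

*In particular, (O1) and (O2) hold.*

The estimates for $k_{ij}$ and $k_I$ below follow [5, 6]. The existence proof of [6] inverts the Jacobian of the constraint, which is not possible here. We instead combine a delayed approximation scheme with the Lyusternik–Graves iteration [7, Ch. 5]; compare the lifting of curves in [1, Lem. 4.4].

*Proof. Step 1: We rewrite the closed loop.* Along any solution,
$$\dot e_{ij}=e_{i,j+1}-k_{ij}e_{ij},\qquad \dot k_{ij}=2k_{ij}^2\big(\varphi_{ij}\dot\varphi_{ij}e_{ij}^2+\varphi_{ij}^2e_{ij}\dot e_{ij}\big).$$
It follows that
$$e_{ij}=e_i^{(j)}+Z_{ij},\qquad Z_{i0}=0,\quad Z_{i,j+1}=\dot Z_{ij}+k_{ij}e_{ij}.\tag{4}$$
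By induction, $Z_{ij}$ is a polynomial in $e_{il}$, $k_{il}$ and $\varphi_{il}^{(n)}$ with $l<j$ and $n<j-l$. Its derivative is a polynomial in these quantities, $e_{ij}$ and the $\varphi_{il}^{(j-l)}$.

Thus (4) defines the $e_{ij}$ recursively as functions of $(t,X_I)$. Let $\mathcal D$ be the relatively open set on which $\varphi_{ij}|e_{ij}|<1$ for $j\le r_i-2$ and $\varphi_I\|e_I\|<1$. Then $u_I$ is locally Lipschitz on $\mathcal D$, and (3) is admissible with $\mathcal O=\mathcal D$.

Put $v=k_{II}e_{II}$. For fixed $t$, the map $e_{II}\mapsto v$ is a diffeomorphism $B_t\to\mathbb R^\nu$ whose Jacobian is symmetric and at least $\hat kI$. Its inverse
$$\sigma(t,v)=\frac{2v}{\hat k+\sqrt{\hat k^2+4\varphi_{II}(t)^2\|v\|^2}}$$
is therefore $\hat k^{-1}$-Lipschitz in $v$. Substitute $y_{II}=y_{{\rm ref},II}+\sigma(t,v)$ and divide the algebraic equation by $f_4$. The closed loop becomes
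$$\dot X_I=a(t,X_I,T_1X),\qquad \Theta(v)=G(t,X_I,T_2y,v).\tag{5}$$
The function $a$ is measurable in $t$, continuous in its other arguments and essentially bounded on compact sets. The function $G=(f_2+f_3+\Gamma_{II}u_I)/f_4$ is locally Lipschitz. With respect to $v$ it has the global Lipschitz constant $\kappa=L/(\alpha\hat k)<1$.

*Step 2: We fix a solution on $[-h,t_0]$, $t_0>0$, and bound $X$, $v$, $u$ and the gains uniformly over all its extensions.* This proves assertion 2.

Suppose that $\varphi\in\Phi_1$, $\varphi\|z\|<1$, $k=1/(1-\varphi^2\|z\|^2)$ and
$$z^\top\dot z\le M\|z\|-\gamma k\|z\|^2\quad\text{for } t\ge t_0,\tag{6}$$
with $\gamma>0$. Since $k\varphi^2\|z\|^2=k-1$, we obtain
$$\tfrac12\tfrac{d}{dt}\big(\varphi^2\|z\|^2\big)\le C-\gamma(k-1),\qquad C=\sup_{t\ge t_0}|\dot\varphi/\varphi|+M\|\varphi\|_\infty .$$
Hence $k\le\max\{k(t_0),1+C/\gamma\}$.

All funnel functions are bounded away from zero on $[t_0,\infty)$, so $e_{ij}$, $e_I$ and $e_{II}$ are bounded. Thus (6) holds for $z=e_{ij}$, $j\le r_i-2$, with $\gamma=1$, and the $k_{ij}$ are bounded. By (4), so are $X$ and $\dot Z_{i,r_i-1}$, and consequently $T_1X$ and $T_2y$.

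The arguments of $\Gamma_I$ now lie in a compact set, on which $\Gamma_I+\Gamma_I^\top\ge2\gamma I$ for some $\gamma>0$. Moreover, $\dot e_I+k_I\Gamma_Ie_I$ is bounded by (2) and (4). So (6) holds for $z=e_I$, and $k_I$ and $u_I$ are bounded.

The algebraic equation in (2) then gives $\|\Theta(v)\|\le R$ for some $R\ge\|v(t_0)\|$. The continuous curve $v$ cannot reach the boundary of the set $U$ in (C2), so it is bounded. Finally,
$$k_{II}=\hat k+\varphi_{II}^2\|e_{II}\|\,\|v\|\le\hat k+\|\varphi_{II}\|_\infty\|v\|.$$

*Step 3: We extend solutions locally.* Let $K=K_I\times K_{II}\subset\mathcal D\times\mathbb R^\nu$ be compact, and fix $X^0$. We find a constant $M$ with the following property. If a solution on $[-h,t_0]$ satisfies $(t,X_I(t),v(t))\in K$ on $[0,t_0]$, then it has a proper extension for which $(X_I,v)$ is $M$-Lipschitz beyond $t_0$.

*Step 3a.* Let $G_*:\mathbb R^\nu\to\mathbb R^\mu$ be $\kappa$-Lipschitz and $v^0\in\mathbb R^\nu$. Using (C1), choose $v^{n+1}$ with $\Theta(v^{n+1})=G_*(v^n)$ and $\|v^{n+1}-v^n\|\le\|G_*(v^n)-\Theta(v^n)\|$. For $n\ge1$ the right-hand side is at most $\kappa\|v^n-v^{n-1}\|$. The sequence thus converges to some $v'$ with
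$$\Theta(v')=G_*(v'),\qquad \|v'-v^0\|\le\frac{\|G_*(v^0)-\Theta(v^0)\|}{1-\kappa}.\tag{7}$$

*Step 3b.* Let $K'$ be a compact product neighborhood of $K$ in $\mathcal D\times\mathbb R^\nu$. By Definition 2.1, one constant $M_1$ bounds $a$, $T_2y$ and $\frac{d}{dt}T_2y$ along all continuous continuations of $X^0$ for which the graph of $(X_I,v)$ lies in $K'$. On the corresponding compact set of arguments, $G$ is Lipschitz.

Let $\tau>0$, $n\in\mathbb N$, $\Delta=\tau/n$ and $t_j=t_0+j\Delta$. We continue the given solution approximately, one interval $[t_j,t_{j+1}]$ at a time. Set
$$X_I(t)=X_I(t_0)+\int_{t_0}^{\max\{t_0,\,t-\Delta\}}a\big(s,X_I(s),(T_1X)(s)\big)\,ds .$$
On $[t_j,t_{j+1}]$ let $v$ run affinely from $v_{j-1}$ to $v_j$. Here $v_{-1}=v_0=v(t_0)$, and the other $v_j$ are chosen as follows. Once the functions are known up to $t_j$, so is
$$G_j=G\big(t_j,X_I(t_j),(T_2y)(t_j),\,\cdot\,\big).$$
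We have $\Theta(v_0)=G_0(v_0)$. For $j\ge1$, (7) provides $v_j$ with
$$\Theta(v_j)=G_j(v_j),\qquad \|v_j-v_{j-1}\|\le\frac{\|G_j(v_{j-1})-G_{j-1}(v_{j-1})\|}{1-\kappa}\le M_2\Delta,$$
where $M_2$ depends only on $M_1$, $\kappa$ and the Lipschitz constant of $G$.

As long as their graphs stay in $K'$, the approximations are $M$-Lipschitz with $M=M_1+M_2$. We may therefore choose $\tau$, independently of $n$, such that they stay in $K'$ and the Lipschitz estimates of Definition 2.1 apply to $T_1$ and $T_2$. By the Arzelà–Ascoli theorem a subsequence converges uniformly, and so do the corresponding functions $T_1X$ and $T_2y$. The limit solves the first equation of (5) by dominated convergence, and the second by continuity.

*Step 4: We prove assertion 1.* By Step 3 we may assume $t_0>0$. By induction on $j$ in (4), bounds on $t$, $X_I$, $k_{ij}$ and $k_I$ define a compact subset of $\mathcal D$. Hence, by Step 2, the graphs of all extensions up to time $t_0+1$ lie in one compact set $K$.

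Take $M$ from Step 3. Consider the extensions to compact intervals $[-h,t]$, $t\le t_0+1$, for which $(X_I,v)$ is $M$-Lipschitz beyond $t_0$. Every chain of them has an upper bound, since its union has a limit in $K$ at the right endpoint. By Zorn's lemma there is a maximal one, and by Step 3 it reaches $t_0+1$. Repeating this argument gives a global extension. ∎

## 4 Necessary conditions on the number of inputs

Apply an admissible feedback to a linear system (1). With $x=(\eta,X_I,\xi)$ and $z=e_{II}$, the closed loop has the form
$$\dot x=a(t,x,z),\quad x(0)=x^0,\qquad 0=g(t,x,z)+d(t)\in\mathbb R^\mu .\tag{8}$$
The functions $a$ and $g$ are locally Lipschitz on the set where $z\in B_t$ and $(t,x)$ lies in a relatively open set containing $(0,x^0)$. We now consider an arbitrary system (8) with these properties.

Call $(t_0,x_0,z_0)$, with $t_0>0$, *reachable* if it is the endpoint of a solution on $[0,t_0]$ for some $d\in\mathcal W$. For such a point we write
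$$B=B_{t_0},\qquad g_0=g(t_0,x_0,\cdot).$$
Two observations will be used repeatedly.

**Steering.** Continue $z$ beyond $t_0$ as any Lipschitz curve, and solve the differential equation for $x$. As long as $(t,x,z)$ stays in the domain, this gives a solution of (8) for the continued disturbance $d=-g(\cdot,x,z)$, which is locally Lipschitz.

**Freezing.** Let $K\subset B$ be compact and $\varepsilon>0$. For all sufficiently small $\tau>0$ the following holds. For each continuous $z:[t_0,t_1]\to K$ with $t_1\le t_0+2\tau$, the solution $x$ exists on $[t_0,t_1]$, the arguments stay in the domain, and
$$\|g(t,x(t),z(t))-g_0(z(t))\|\le\varepsilon .\tag{9}$$
This is because $a$ is bounded and $g$ is uniformly continuous near $\{(t_0,x_0)\}\times K$.

**Lemma 4.1.** *Assume that (8) satisfies (O1) for all $d\in\mathcal W$. Fix a reachable point and $V\Subset B$.*

1. *Let $z_1\in V$, and let $w:[0,1]\to\mathbb R^\mu\setminus g_0(\partial V)$ be Lipschitz with $w(0)=g_0(z_1)$. For every $\varepsilon>0$ there is a continuous curve $\gamma:[0,1]\to V$ with $\gamma(0)=z_1$ and $\|g_0\circ\gamma-w\|_\infty\le2\varepsilon$. In particular, $w(1)\in g_0(\overline V)$.*
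2. *For each $\lambda\in\mathbb R^\mu\setminus\{0\}$, the minimum of $\lambda^\top g_0$ over $\overline V$ is attained on $\partial V$.*

*Proof.* For the first assertion we may assume that $2\varepsilon$ is less than the distance between $w([0,1])$ and $g_0(\partial V)$. Let $K\subset B$ be a closed ball containing $z_0$ and $\overline V$, and choose $\tau$ as in (9). Steer $z$ along the segment from $z_0$ to $z_1$, arriving at time $t_1=t_0+\tau$. Then set
$$d(t_1+s\tau)=d(t_1)+w(0)-w(s),\qquad 0\le s\le1,$$
and keep $d$ constant afterwards.

By (O1) the solution extends. Put $\gamma(s)=z(t_1+s\tau)$. As long as $\gamma$ stays in $\overline V$, applying (9) at $t_1$ and at $t_1+s\tau$ gives $\|g_0(\gamma(s))-w(s)\|\le2\varepsilon$. Hence $\gamma$ never reaches $\partial V$.

If the second assertion fails, take a minimizer $z_1\in V$ and $w(s)=g_0(z_1)-s\lambda$. This curve avoids $g_0(\partial V)$. So $w(1)\in g_0(\overline V)$, which contradicts minimality. ∎

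**Theorem 4.2.** *Assume that, for every $d\in\mathcal W$, system (8) satisfies (O1) and each global solution satisfies $\sup_t\varphi_{II}(t)\|z(t)\|<1$. Then $\mu=\nu$ or $2\le\mu<\nu$.*

*If, in addition, $\|g_0(z)\|\to\infty$ as $z\to\partial B$ at some reachable point, then $\mu=\nu$ or $3\le\mu<\nu$.*

*Proof. Step 1: We find a reachable point and $\varepsilon>0$ such that the component $V$ of*
$$\{z\in B:\ \|g_0(z)-g_0(z_0)\|<\varepsilon\}$$
*which contains $z_0$ satisfies $V\Subset B$.*

Reachable points exist, as we may steer with $z=0$ for a short time. Suppose that the claim fails, and start at any reachable point. We extend the solution in stages $n=1,2,\dots$

At stage $n$, consider the component belonging to the current endpoint and $\varepsilon=2^{-n}$. It is open and connected and comes arbitrarily close to $\partial B$. It thus contains a polygonal path from the current value of $z$ to a point with $\varphi_{II}\|z\|>1-2^{-n}$. Steer along this path so quickly that this inequality still holds on arrival and (9) holds with $2^{-n}$. Meanwhile $d$ stays within $2^{1-n}$ of its value at the start of the stage. Then keep $d$ constant for one unit of time, and extend the solution by (O1).

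The resulting disturbance is bounded and locally Lipschitz. The resulting solution is global and has $\sup_t\varphi_{II}\|z\|=1$, a contradiction.

*Step 2: We exclude $\mu>\nu$ and $\mu=0<\nu$.* Take $V$ from Step 1. On $\partial V$ we have $\|g_0-g_0(z_0)\|=\varepsilon$. Lemma 4.1, applied to segments, shows that $g_0(\overline V)$ contains the open ball of radius $\varepsilon$ about $g_0(z_0)$. Since $g_0$ is Lipschitz on $\overline V\subset\mathbb R^\nu$, this forces $\mu\le\nu$. If $\mu=0$, then $V=B$, and $B\Subset B$ forces $\nu=0$.

*Step 3: We exclude $\mu=1<\nu$.* The function $\theta_0=(g_0-g_0(z_0))/\varepsilon$ takes values in $\{-1,1\}$ on $\partial V$. Hence $e^{i\pi\theta_0}$ extends continuously from $\overline V$ to $\mathbb R^\nu$ by the value $-1$. Since $\mathbb R^\nu$ is simply connected, the extension equals $e^{i\pi\theta}$ for a continuous real function $\theta$ with $\theta(z_0)=0$.

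We have $\theta=\theta_0$ on the connected set $\overline V$, and $\theta$ takes odd integer values outside $V$. Let $K\subset B$ be a closed ball containing $\overline V$. Its complement is connected because $\nu\ge2$, so $\theta$ is constant there.

Suppose this constant is positive. Then $V'=\{\theta<\frac12\}$ contains $z_0$ and satisfies $V'\Subset B$. On $\partial V'$ we have $\theta=\frac12$. Thus $\partial V'\subset V$, and $g_0=g_0(z_0)+\varepsilon/2$ on $\partial V'$. This contradicts the second assertion of Lemma 4.1 with $\lambda=1$. If the constant is negative, use $V'=\{\theta>-\frac12\}$ and $\lambda=-1$.

*Step 4: We exclude $\mu=2<\nu$ under the additional assumption.* Work at the reachable point in question, and identify $\mathbb R^2$ with $\mathbb C$. Choose a closed ball $K\subset B$ about $0$ outside which $g_0\ne0$. Since $\nu\ge3$, the shell $B\setminus K$ is simply connected. So $g_0=|g_0|e^{i\theta}$ there, with $\theta$ continuous.

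Choose $z_1$ with $R=|g_0(z_1)|>1+\max_K|g_0|$, and put
$$V=\{z\in B:\ R-1<|g_0(z)|<R+1\}.$$
The set $\overline V$ is a compact subset of $B\setminus K$, so $\theta$ is bounded on it. For $n\in\mathbb N$, the curve $w(s)=e^{2\pi ins}g_0(z_1)$ avoids $g_0(\partial V)$. Lemma 4.1 gives a curve $\gamma$ in $V$, starting at $z_1$, with $|g_0\circ\gamma-w|<R$. Therefore
$$\theta(\gamma(1))-\theta(z_1)\ge2\pi n-\pi/2,$$
which is impossible for large $n$. ∎

*Proof of Theorem 3.2.* The condition in a) says that $\mu=\nu$ or $2\le\mu<\nu$. The condition in b) says that $\mu=\nu$ or $3\le\mu<\nu$. Sufficiency in a)–c) was shown in Section 3, and the last assertion of the theorem follows from Theorem 4.2.

For necessity consider the systems
$$y_i^{(r_i)}=u_i\quad(i\le q),\qquad 0=f(y_{II})+d+u_{II},\tag{10}$$
with $f\in C^1$, $\|f'\|\le L':=L/\alpha$ and $d\in\mathcal W$. After multiplying the last equation by $\alpha$, they belong to $\mathcal N$. Their closed loops have the form (8) with $g=f+F_{II}$. Theorem 4.2, applied with $f=0$, gives necessity in a) and b).

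For c), suppose that $m\ne p$, so that $3\le\mu<\nu$. In the closed loop of (10), the function $a$ does not depend on $f$. A point $(t_0,x_0,0)$ reached by steering with $z=0$ is thus reachable for every $f$. We claim that $F_*=F_{II}(t_0,x_0,\cdot):B\to\mathbb R^\mu$ is a submersion.

Otherwise $\lambda^\top F_*'(z_1)=0$ for some $z_1\in B$ and some unit vector $\lambda$. For small $\delta>0$, the ball $V$ of radius $\delta$ about $z_1$ then satisfies $V\Subset B$ and
$$\lambda^\top\big(F_*(z)-F_*(z_1)\big)\ge-L'\delta/4\qquad\text{on }\partial V.$$
Define $f$ by
$$f\big(z+y_{{\rm ref},II}(t_0)\big)=L'\sqrt{\|z-z_1\|^2+\delta^2}\;\lambda .$$
Then $\|f'\|\le L'$, and on $\partial V$ we have
$$\lambda^\top\big(g_0(z)-g_0(z_1)\big)\ge L'\delta\big(\sqrt2-\tfrac54\big)>0 .$$
This contradicts Lemma 4.1 and proves the claim.

By coercivity $F_*$ is proper. Approximating it in the strong $C^1$ topology [9, Ch. 2], we obtain a smooth proper submersion $B\to\mathbb R^\mu$. By Ehresmann's theorem such a map is a fibre bundle, and it is trivial because $\mathbb R^\mu$ is contractible. So $B\cong\mathbb R^\mu\times Y$ for a closed manifold $Y$ of dimension $\nu-\mu>0$. Since $H_{\nu-\mu}(Y;\mathbb Z_2)\ne0$, this contradicts the contractibility of the ball $B$. ∎

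**Remark 4.3.**

a) Disturbances outside $W^{1,\infty}$ occur only in Step 1 of the proof of Theorem 4.2. That step is automatic when $g_0$ is coercive. Parts b) and c) of Theorem 3.2 therefore remain true for the disturbance class $W^{1,\infty}$ of [6]. Our proof of necessity in part a) does use the larger class $\mathcal W$.

b) Theorem 3.2 remains true if $y_{II}$ is required to be weakly differentiable, as in [6]. The extensions in Theorem 3.5 are locally Lipschitz. The necessity proofs only concatenate Lipschitz pieces with pieces supplied by (O1).

c) For $m<p$, a solution on a half-open interval may oscillate along a level set of $\Theta$ and have no limit. For this reason (O1) refers to compact intervals. The bounds of Theorem 3.5 cover such solutions as well.

d) The obstructions are topological, and it matters that the feedback is defined on all of $B_t$. For $0=d+u$ and $\varphi_{II}=1$, the scalar input $u=\log\big(\|e\|/(1-\|e\|)\big)$ confines the error to the funnel. This law is singular at perfect tracking, so it is not admissible.

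## 5 An example

The smallest non-square case of Theorem 3.2 b) has $q=0$, $m=3$ and $p=4$. Consider
$$0=Sy+d+u,$$
where $d\in\mathcal W$ and the matrix $S\in\mathbb R^{3\times4}$ is unknown, with $\|S\|\le L$. Let $\varphi_{II}=1$, $\hat k>L$ and $k=\hat k/(1-\|e\|^2)$.

No feedback $u=-kKe$ with a constant matrix $K$ achieves the objective. For $S=0$ and $d=0$, the error can approach the funnel boundary along $\ker K$.

The controller (3) with $\Theta=H$ reads
$$u=-\frac{k}{\|e\|}\begin{pmatrix}e_1^2+e_2^2-e_3^2-e_4^2\\ 2(e_2e_3+e_1e_4)\\ 2(e_2e_4-e_1e_3)\end{pmatrix},$$
with $u=0$ for $e=0$. By Theorem 3.5, every consistent initial value has a global solution. Each solution satisfies
$$k\|e\|=\|u\|\le M:=L\big(1+\|y_{\rm ref}\|_\infty\big)+\|d\|_\infty .$$
Since $k=\hat k+k\|e\|^2\le\hat k+M$, it follows that
$$\|e(t)\|^2\le\frac{M}{M+\hat k}<1\qquad\text{for all }t\ge0 .$$
The closed loop still has one free variable. For $S=0$ it is the position on a Hopf circle, along which $\|e\|$ is constant.
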